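# An Embedding Dimension Dichotomy for Deep Sets and Janossy Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-invariant network is usually meant to compute one function on point clouds of many sizes. We ask which functions $k$-ary Janossy pooling can approximate arbitrarily well with an embedding dimension that does not grow with the number $n$ of points. We answer this for all analytic functions of the empirical distribution, and for every $k$. Suppose that dimension $M$ suffices for infinitely many $n$, with arbitrary continuous encoders and decoders that may change with $n$ and with the accuracy. Then a single network of dimension $O_k(M^k)$ computes the function exactly on clouds of every size. For every other analytic function, a generic arbitrarily small bias makes the required dimension linear in $n$. No bias is needed for functions computed by pooling of some higher arity, or for a softmax self-attention layer. The proof turns two Borsuk–Ulam obstructions into a differential equation whose initial data form the encoder.

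## 1 Introduction

A function of a point cloud should not depend on the order of the points, and the standard way to enforce this is pooling. Let $K=[0,1]^d$ and $X=(x_1,\dots,x_n)\in K^n$. The Deep Sets model [1] computes $\rho(\sum_i\phi(x_i))$. More generally, $k$-ary Janossy pooling [2] computes

$$
\rho(\Phi(X)),\qquad \Phi(X)=n^{-k}\sum_{1\le i_1,\dots,i_k\le n}\phi(x_{i_1},\dots,x_{i_k}), \tag{1}
$$

with a continuous encoder $\phi:K^k\to\mathbb R^M$ and a continuous decoder $\rho:\mathbb R^M\to\mathbb R$. The factor $n^{-k}$ is immaterial at fixed $n$, and it lets one network be used at all sizes.

The embedding dimension $M$ has mostly been studied through universality. For $d=k=1$, Wagstaff et al. [3] showed that the least universal dimension is $n$. Dym and Gortler [4] showed that $2nd+1$ always suffices. Syed, Nambiar and Siegel [5] proved the lower bound $d(n-1)$ for $k=1$, and a lower bound of order $(d(n-k))^{1/k}$ for fixed $k$. They identify the main difficulty: the encoder may depend on the target, so it need not be injective.

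These are worst-case results. The hard function in [5] is built from the obstruction and changes with $n$, so it does not tell us whether a given task is easy or hard. We study the embedding dimension of each target separately.

**Definition 1.** For a function $f$ on $\bigcup_nK^n$, let $M_k(f,n)$ be the least $M\ge1$ such that $f|_{K^n}$ is a uniform limit of functions (1). We call $f$ *$k$-poolable* if one pair $(\phi,\rho)$ satisfies $f=\rho\circ\Phi$ on $K^n$ for all $n$. The least dimension of such a pair is $M_k^*(f)$.

Adding a dummy argument shows that both quantities are nonincreasing in $k$. Poolability is an obvious reason for $M_k(f,n)$ to stay bounded. We show that it is the only reason within the following class, which may be viewed as analytic Deep Sets of infinite width.

**Definition 2.** An *analytic target* is a function

$$
f(X)=F(\bar\psi(X)),\qquad \bar\psi(X)=\frac1n\sum_{i=1}^n\psi(x_i).
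$$

Here $\psi$ is a real-analytic map from a neighborhood of $K$ to a real Banach space $E$. The function $F$ is real-analytic on the open $\delta$-neighborhood $O$ of the closed convex hull $C$ of $\psi(K)$. After translating and passing to a closed subspace, we assume that the differences $\psi(x)-\psi(x')$ span a dense subspace of $E$. For a *bias* $b\in E$ with $\|b\|<\delta$, put $f_b(X)=F(b+\bar\psi(X))$.

The class contains all networks (1) with analytic encoder and decoder, of any arity. It also contains the self-attention layer considered below (Appendix A).

| Work | Target | Result |
|---|---|---|
| Wagstaff et al. [3] | worst case, $d=k=1$ | $M=n$ |
| Dym–Gortler [4] | worst case | $M\le 2nd+1$ |
| Syed–Nambiar–Siegel [5] | worst case | $M\gtrsim_k(d(n-k))^{1/k}$ |
| **This paper** | each analytic target | bounded if and only if $k$-poolable |
| **This paper** | each analytic target poolable at some arity | $O(1)$ or $\Theta(n)$ |
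| **This paper** | self-attention, $d=1$ | $M\ge(\lfloor n/3\rfloor-1)/k$ |

*Table 1: Embedding dimension with arbitrary continuous encoders and decoders.*

Separations for particular targets are known under restrictions on the network, such as analytic activations [6] or noisy sums [7]. Approximation across all set sizes is possible if the dimension may grow with the accuracy [8, 9].

### 1.1 Our Contributions

1. Theorem 1 is an inverse theorem. If $M_k(f,n)\le M$ for infinitely many $n$, then $M_k^*(f)\le C_kM^k$. The encoder is built from derivatives of $F$ at one point. For all remaining analytic targets, a generic bias forces linear growth.
2. Theorem 2 is a gap theorem without a bias. An analytic target that is poolable at some arity needs dimension either $O(1)$ or $\Theta(n)$ at each arity.
3. Theorem 3 shows that one softmax self-attention layer needs linear dimension at every fixed arity.

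## 2 Bounds with a smooth decoder and exact representation

We begin with an easier setting, which identifies the two relevant invariants of $F$.

Let $T(a_0,\dots,a_k)$ be a multilinear form on finite-dimensional spaces. Its *geometric rank* $\operatorname{GR}(T)$ is the codimension of the complex variety

$$
\{(a_1,\dots,a_k):T(\,\cdot\,,a_1,\dots,a_k)=0\}.
$$

We use three facts from Kopparty, Moshkovitz and Zuiddam [10, Theorem 3.2 and Lemmas 4.4, 4.6, 5.3]. They are written there for three arguments and, as noted there, hold for any number.

- **(G1)** The value does not depend on which argument is left free.
- **(G2)** $\operatorname{GR}(T+T')\le\operatorname{GR}(T)+\operatorname{GR}(T')$.
- **(G3)** The condition $\operatorname{GR}(T)<r$ is Zariski closed. It fails for the $r\times\dots\times r$ identity tensor.

A *product* is a product of two multilinear forms in complementary nonempty groups of arguments. It has geometric rank at most one, because it vanishes whenever the factor not involving $a_0$ does.

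For a bounded multilinear form $T$ on $E$, an *array* of $T$ is a tensor $(T(u^0_{l_0},\dots,u^k_{l_k}))$ obtained from $k+1$ finite lists of vectors. Let $\operatorname{GR}(T)$ be the supremum over all arrays.

For a tuple $u=(u_1,\dots,u_j)$ in $E$, write $\partial_u^\alpha=\partial_{u_1}^{\alpha_1}\cdots\partial_{u_j}^{\alpha_j}$ and put

$$
q(u)=\sup_{z\in O}\ \dim\operatorname{span}\{\partial_u^\alpha DF(z):\alpha\in\mathbb N^j\},
$$

where the span is taken in $E^*$.

**Proposition 1 (Chain-rule bounds).** Suppose that $F=\rho\circ g$, where $\rho$ is smooth and $g:E\to\mathbb R^M$ is a continuous polynomial map of degree at most $k$. Then $\operatorname{GR}(D^{k+1}F(z))$ is bounded on $O$, and $q(u)\le M\binom{j+k-1}{k-1}$.

*Proof.* Since $D^{k+1}g=0$, the chain rule writes $D^{k+1}F(z)$ as a sum of a bounded number of products. It also places $\partial_u^\alpha DF(z)$ in the span of the functionals $\partial_u^\beta Dg_i(z)$ with $|\beta|\le k-1$. ∎

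This argument says nothing about $M_k(f,n)$. Uniform approximation does not control derivatives, and the approximating encoders and decoders need not converge. The next section recovers both bounds by topology.

A *tangent vector* is a vector $w=D\psi(a)v$ with *base point* $a\in(0,1)^d$ and *velocity* $v\in\mathbb R^d$. The span $E_0$ of the tangent vectors is dense in $E$, by integration along segments. The following lemma is proved in Appendix B.

**Lemma 1.**

(a) An analytic function on $O$ that vanishes on a nonempty relatively open subset of $C$ vanishes identically.

(b) Given $z\in C$ and $\eta>0$, there is $\gamma>0$ such that, for all large $n$, every list of at most $\gamma n$ points of $K$ extends to some $X\in K^n$ with $\|\bar\psi(X)-z\|<\eta$.

(c) If a bounded multilinear form on $E$ has geometric rank at least $r$, then so does one of its $r\times\dots\times r$ arrays on tangent vectors.

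## 3 Reduction to rank conditions

### 3.1 Relationship with earlier rank bounds

For $k=1$, Proposition 1 is the type of argument behind Abelson's bound for smooth communication protocols [11] and the Darmois–Koopman–Pitman theorem on sufficient statistics [12].

Lemma 2 below adapts the base-and-tail argument of [5], with multiplicities of repeated points in place of their grid. Lemma 3 uses alternating sums over cubes, as in multiparty communication [13]. Its characteristic class computation is the one used for hyperplane mass partitions [14].

### 3.2 Properties of Janossy latent maps

In the next two lemmas, $f$ is smooth and permutation invariant on $K^n$, and $M=M_k(f,n)$.

**Lemma 2 (Repeated points).** Let $S\subset\mathbb R^j$ be finite. For $t\in S$, let $Y_t$ be a list of $n-p$ points of $K$ whose counting measure $\kappa_t$ is an affine function of $t$. Then the map

$$
H(y)=(f(Y_t,y))_{t\in S}
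$$

has rank at most $M\binom{j+k-1}{k-1}$ at every interior point $y$ of $K^p$.

*Proof.* Suppose that the rank $r$ at $y$ is larger. Choose an $r$-dimensional subspace on which $DH(y)$ is injective. On a small sphere $\Sigma$ about the origin of this subspace,

$$
\|H(y+v)-H(y-v)\|_\infty\ge\eta>0 .
$$

Let $\Phi$ be any latent map (1) of dimension $M$, and let $\tau_y$ be the counting measure of $y$. Then

$$
\Phi(Y_t,y)=n^{-k}\int\phi\,d(\kappa_t+\tau_y)^{\otimes k}.
$$

In $\Phi(Y_t,y+v)-\Phi(Y_t,y-v)$ the term $\kappa_t^{\otimes k}$ cancels. This difference is therefore a polynomial in $t$ of degree at most $k-1$. Its $M\binom{j+k-1}{k-1}\le r-1$ real coefficients are continuous odd functions of $v$.

By the Borsuk–Ulam theorem, these coefficients have a common zero $v\in\Sigma$. At this $v$, the configurations $(Y_t,y+v)$ and $(Y_t,y-v)$ have the same latent vector for every $t$. Every decoder then has error at least $\eta/2$. Since $\eta$ does not depend on $\Phi$, this contradicts the definition of $M$. ∎

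**Lemma 3 (Cubes).** Let $X\in K^n$, and let $B_0,\dots,B_k$ be disjoint sets of indices of interior points of $X$. Let $\iota_i:\mathbb R^r\to(\mathbb R^d)^n$ be linear maps with values supported on $B_i$. Then the form

$$
T(a_0,\dots,a_k)=D^{k+1}f(X)[\iota_0a_0,\dots,\iota_ka_k]
$$

has geometric rank at most $k2^{k-1}M$.

*Proof.* Put $m=2^{k-1}M+1$ and suppose that $\operatorname{GR}(T)>k(m-1)$.

*Choice of directions.* The real zero set $Z$ of $(a_1,\dots,a_k)\mapsto T(\cdot,a_1,\dots,a_k)$ has codimension at least $\operatorname{GR}(T)$. The map

$$
(\mathbb R^{r\times m})^k\times(S^{m-1})^k\to(\mathbb R^r)^k,\qquad (A,s)\mapsto(A_1s_1,\dots,A_ks_k),
$$

is a submersion. The preimage of $Z$ is thus semialgebraic of dimension less than $krm$, so its projection misses some $A$.

Fix such an $A$. Put $v_i(s)=A_is_i$ for $1\le i\le k$, and let $v_0(s)\in\mathbb R^r$ represent the functional $T(\cdot,v_1(s),\dots,v_k(s))$. Then $v_0$ never vanishes, and it is odd in each $s_i$.

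For $\sigma\in\{\pm1\}^{k+1}$, let $X_\sigma(s)=X+\varepsilon\sum_{i=0}^k\sigma_i\iota_iv_i(s)$. Uniformly in $s$, as $\varepsilon\to0$,

$$
\sum_\sigma\sigma_0\cdots\sigma_k\,f(X_\sigma(s))=(2\varepsilon)^{k+1}\big(|v_0(s)|^2+o(1)\big). \tag{2}
$$

Fix $\varepsilon$ so small that all these configurations lie in $K^n$ and (2) is at least some $\eta>0$ for every $s$.

*A collision.* Given a latent map $\Phi$ of dimension $M$ and a set $J\subseteq\{1,\dots,k\}$, define

$$
\widehat\Phi_J(s)=\sum_\sigma\sigma_0\Big(\prod_{i\in\{1,\dots,k\}\setminus J}\sigma_i\Big)\Phi(X_\sigma(s)).
$$

Each summand of (1) misses one of the $k+1$ blocks, so $\widehat\Phi_\varnothing=0$. Negating $s_i$ has the same effect on $X_\sigma(s)$ as negating both $\sigma_0$ and $\sigma_i$. Hence $\widehat\Phi_J$ is odd in $s_i$ for $i\in J$, and even in the other variables.

The maps $\widehat\Phi_J$ with $J\ne\varnothing$ therefore form a section of a sum of line bundles over $(\mathbb{RP}^{m-1})^k$. Its top Stiefel–Whitney class is

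$$
\prod_{J\ne\varnothing}\Big(\sum_{i\in J}\omega_i\Big)^M\ \in\ \mathbb F_2[\omega_1,\dots,\omega_k]/(\omega_1^m,\dots,\omega_k^m).
$$

The lexicographically leading monomial is $\prod_i\omega_i^{2^{k-i}M}$, and all its exponents are less than $m$. The class is nonzero, so the section vanishes at some $s$.

At this $s$, every Fourier coefficient of $\sigma\mapsto\Phi(X_\sigma(s))$ involving $\sigma_0$ is zero. Thus $\Phi(X_\sigma(s))$ does not depend on $\sigma_0$, and the alternating sum in (2) vanishes for every $\rho\circ\Phi$. The approximation error is at least $\eta/2^{k+1}$, a contradiction. ∎

### 3.3 Reduction lemma

We now apply these bounds to an analytic target. Write each vector of $E_0$ under consideration as a finite sum of tangent vectors. We call the resulting list of base points its *packet*.

**Lemma 4 (Ranks at a configuration).** Let $X\in K^n$, $z=b+\bar\psi(X)$ and $M=M_k(f_b,n)$. In each part, the listed points must occupy distinct indices of $X$.

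(a) If $X$ contains the base points of $k+1$ lists of $r$ tangent vectors, then the corresponding array of $D^{k+1}F(z)$ has geometric rank at most $k2^{k-1}M$.

(b) Suppose that $X$ contains $L$ copies of the packet of each of $u_1,\dots,u_j\in E_0$, and the base points of tangent vectors $w_1,\dots,w_p$. Then the matrix $(\partial_u^\alpha\partial_{w_l}F(z))_{|\alpha|\le L,\ l\le p}$ has rank at most $M\binom{j+k-1}{k-1}$.

*Proof.* For (a), move each base point with its velocity. No point is differentiated twice, so the form in Lemma 3 is $n^{-(k+1)}$ times the given array.

For (b), take $t\in\{0,\dots,L\}^j$ and displace $t_i$ copies of the $i$-th packet by $\varepsilon$ times their velocities. The counting measure is affine in $t$. The point $z$ becomes

$$
z_t=z+\frac\varepsilon n\sum_it_iu_i^\varepsilon,
$$

where $u_i^\varepsilon\to u_i$ as $\varepsilon\to0$. Apply Lemma 2 with $y$ the base points of the $w_l$. It bounds the dimension of the span of the rows $(\partial_{w_l}F(z_t))_{l\le p}$. Their difference quotients in $t$, with step $\varepsilon/n$, lie in this span and converge to the rows in the statement. Rank cannot increase in the limit. ∎

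**Lemma 5 (Reduction).** Suppose that $M=\liminf_nM_k(f,n)$ is finite. Then, for all $z\in O$ and $u\in E^j$,

$$
\operatorname{GR}(D^{k+1}F(z))\le k2^{k-1}M,\qquad q(u)\le M\binom{j+k-1}{k-1}.
$$

*Proof.* Fix the finite data in either part of Lemma 4, with $b=0$. By (G3), or by taking minors, the rank bound says that certain analytic functions of $z$ vanish.

By Lemma 1(b), every $z\in C$ is a limit of means of configurations that contain the required points and whose sizes satisfy $M_k(f,n)=M$. These analytic functions therefore vanish on $C$, and by Lemma 1(a) on $O$.

The first bound now follows from Lemma 1(c). The second follows because $L$ and the $w_l$ are arbitrary, $E_0$ is dense, and minors are continuous in all the vectors. ∎

## 4 Main Results

### 4.1 Statement of the dichotomy

**Theorem 1 (Dichotomy).** Let $f$ be an analytic target, let $k\ge1$, and put $M=\liminf_nM_k(f,n)$.

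(i) If $M<\infty$, then $f$ is $k$-poolable with an analytic encoder, and

$$
M\le M_k^*(f)\le C_kM^k .
$$

Here $C_k$ depends only on $k$, and $C_1=1$.

(ii) If $M=\infty$, then for every bias $b$ outside a meagre set and every $n$,

$$
M_k(f_b,n)\ge\frac{n}{k(k+1)2^k}.
$$

For Deep Sets, the theorem determines the limit exactly: $\lim_nM_1(f,n)=M_1^*(f)$, where $M_1^*(f)=\infty$ if $f$ is not $1$-poolable.

**Theorem 2 (Gap).** Let $f$ be an analytic target that is poolable at some arity but is not $k$-poolable. Then there is $c>0$ such that, for all $n$,

$$
cn\le M_k(f,n)\le2nd+1 .
$$

**Theorem 3 (Self-attention).** Let $d=1$, and let

$$
f(X)=\frac1n\sum_{i=1}^n\frac{\sum_lx_le^{x_ix_l}}{\sum_le^{x_ix_l}}
$$

be a softmax self-attention layer [17] followed by averaging. Then $M_k(f,n)\ge(\lfloor n/3\rfloor-1)/k$ for all $n$ and $k$.

### 4.2 Proof of Theorem 1

The main step is to show that the two obstructions of Section 3 are the only ones. Consider the following conditions.

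- **(A)** There is $r$ such that $\operatorname{GR}(D^{k+1}F(z))<r$ for all $z\in O$.
- **(B)** For each tangent vector $w$ there is $\ell$ such that $DF,\partial_wDF,\dots,\partial_w^\ell DF$ are linearly dependent at every point of $O$.

Neither implies the other. Take $d=1$ and $\psi(x)=((x/2)^j)_{j\ge1}\in\ell^1$. Then $\sum_jz_j^{k+1}$ satisfies only (B), while $\sum_{j\ge2}z_jz_1^j/j!$ satisfies only (A).

**Proposition 2 (From rank conditions to an encoder).** Assume (A) and (B). There are a tuple $u$ of $(k+1)r$ vectors with $q=q(u)<\infty$, and a continuous polynomial map $g:E\to\mathbb R^{kq}$ of degree at most $k$, such that

$$
g(z)=g(z')\ \Longrightarrow\ F(z)=F(z')\qquad(z,z'\in O).
$$

Near some point $z_0\in C$, the function $F$ is an analytic function of $g$.

*Proof.* We may assume that $F$ is not constant.

*Step 1: a differential identity.* This step uses the shifting technique of Draisma [15], in the form developed by Bik, Draisma and Eggermont [16].

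By (A) and (G3), some nonzero polynomial $P$ vanishes on all $r\times\dots\times r$ arrays of all the forms $D^{k+1}F(z)$. Taking its real or imaginary part, we may assume that $P$ is real. Choose such a $P$ of least degree.

Since $P$ is not constant, its derivative $P'$ with respect to some entry $(l_0,\dots,l_k)$ is nonzero. By minimality, $P'$ is nonzero on some array, say on vectors $u=(u^i_l)$. By continuity, we may take these vectors in $E_0$. Let $h(z)$ be the value of $P'$ on the array of $D^{k+1}F(z)$ on $u$. It is a nonzero analytic function, and it is a polynomial in the derivatives $\partial_u^\beta F(z)$.

For $\nu\in E$, replace each $u^i_{l_i}$ by $u^i_{l_i}+s_i\nu$. The polynomial $P$ vanishes on the new array for all $s_0,\dots,s_k$. The term with $\nu$ in every argument occurs only in the entry $(l_0,\dots,l_k)$, where it is multiplied by $s_0\cdots s_k$. Taking the coefficient of this monomial in $P$ gives

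$$
h\,\partial_\nu^{k+1}F=Q\big(\partial_\nu^\ell\partial_u^\beta F:\ \ell\le k,\ |\beta|=k+1-\ell\big)\qquad\text{on }O. \tag{3}
$$

The polynomial $Q$ depends on neither $z$ nor $\nu$.

*Step 2: $q(u)$ is finite.* Choose tangent vectors $w_1,\dots,w_p$ whose span contains the vectors of $u$. Let $\ell_i$ be the least integer allowed by (B) for $w_i$. The functionals $\partial_{w_i}^\ell DF$ with $\ell<\ell_i$ are independent somewhere, and hence off the zero set of a nonzero analytic minor. By Cramer's rule, on a common dense open set,

$$
\partial_{w_i}^{\ell_i}DF=\sum_{\ell<\ell_i}c_{i\ell}\,\partial_{w_i}^\ell DF
$$

with analytic scalar coefficients.

Differentiating these identities expresses each $\partial_w^\alpha DF$ with some $\alpha_i\ge\ell_i$ through derivatives of lower total order. So all the $\partial_w^\alpha DF(z)$ span at most $\prod_i\ell_i$ dimensions on this open set. The same bound holds everywhere by continuity of minors. Thus $q=q(u)\le\prod_i\ell_i$.

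*Step 3: a finite-dimensional state.* Choose multi-indices $\alpha^1,\dots,\alpha^q$ such that the differential of

$$
\Psi=(\partial_u^{\alpha^1}F,\dots,\partial_u^{\alpha^q}F):O\to\mathbb R^q
$$

has a $q\times q$ minor that is not identically zero. By Lemma 1(a), this minor and $h$ are both nonzero at some $z_0\in C$.

The inverse function theorem gives analytic product coordinates $(\Psi,\zeta)$ on a neighborhood $N$ of $z_0$ on which $h\ne0$. By the definition of $q$, the differential of every $\partial_u^\beta F$ lies in the span of the components of $D\Psi$ throughout $N$. Hence $\partial_u^\beta F$ does not depend on $\zeta$, and

$$
\partial_u^\beta F=R_\beta\circ\Psi\quad\text{on }N \tag{4}
$$

with $R_\beta$ analytic. This includes $F=R_0\circ\Psi$.

*Step 4: one equation along all lines.* Divide (3) by $h$ and apply $\partial_u^{\alpha^i}$. The left side becomes $\partial_\nu^{k+1}\Psi_i$. The right side becomes a polynomial in $1/h$ and finitely many derivatives $\partial_\nu^\ell\partial_u^\beta F$ with $\ell\le k$.

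Substitute (4) and use the chain rule. For every $\nu\in E$, the curve $y(t)=\Psi(z_0+t\nu)$ then satisfies

$$
y^{(k+1)}=G(y,y',\dots,y^{(k)}),\qquad y(0)=\Psi(z_0), \tag{5}
$$

as long as $z_0+t\nu\in N$. The analytic map $G:\Psi(N)\times\mathbb R^{kq}\to\mathbb R^q$ is the same for all $\nu$.

Define

$$
g(z)=\Big(D^\ell\Psi(z_0)[z-z_0,\dots,z-z_0]\Big)_{1\le\ell\le k}\in\mathbb R^{kq}. \tag{6}
$$

These are the remaining initial data of (5) for $\nu=z-z_0$. If $g(z)=g(z')$, uniqueness for (5) and the identity $F=R_0\circ\Psi$ give

$$
F(z_0+t(z-z_0))=F(z_0+t(z'-z_0))
$$

for small $t$. Both sides are analytic on $[0,1]$ because $O$ is convex. They therefore agree at $t=1$.

Finally, the case $\nu=0$ shows that zero initial derivatives give a constant solution of (5). Solutions with small initial derivatives thus exist up to time $1$ and depend analytically on these data. For $z$ near $z_0$, the value $F(z)=R_0(y(1))$ is an analytic function of $g(z)$. ∎

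The map (6) gives a Janossy network. Define

$$
\phi(x_1,\dots,x_k)=\Big(D^\ell\Psi(z_0)[\psi(x_1)-z_0,\dots,\psi(x_\ell)-z_0]\Big)_{1\le\ell\le k}.
$$

By multilinearity, $\Phi(X)=g(\bar\psi(X))$ for every $n$. The set $C$ is compact, so $g:C\to g(C)$ is a quotient map. Hence $F=\rho\circ g$ on $C$ for a continuous $\rho$, which extends to $\mathbb R^{kq}$ by Tietze's theorem. Thus (A) and (B) imply that $f$ is $k$-poolable, with $M_k^*(f)\le\max(1,kq)$.

*Proof of Theorem 1(i).* Lemma 5 gives (B), and it gives (A) with $r=k2^{k-1}M+1$. It also bounds $q(u)$ for the tuple in Proposition 2. Therefore

$$
M_k^*(f)\le kM\binom{(k+1)r+k-1}{k-1}\le C_kM^k .
$$

For $k=1$, the middle expression is $M$. The inequality $M\le M_k^*(f)$ is immediate. ∎

*Proof of Theorem 1(ii).* The target is not $k$-poolable, so (A) or (B) fails. The claim is trivial for $n\le k$, so fix $n>k$.

Suppose that (A) fails, and put $r=\lfloor n/(k+1)\rfloor$. By Lemma 1(c), some $r\times\dots\times r$ array of some $D^{k+1}F(z)$ on tangent vectors has geometric rank at least $r$. By (G3), the same vectors work for all $z$ outside the zero set of a nonzero analytic function. Fix $X\in K^n$ containing their base points. For all $b$ outside a nowhere dense set, Lemma 4(a) gives

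$$
M_k(f_b,n)\ge\frac r{k2^{k-1}}\ge\frac n{k(k+1)2^k}.
$$

Suppose instead that (B) fails for $w$, and put $r=\lfloor n/2\rfloor$. Since $E_0$ is dense, there are tangent vectors $w_1,\dots,w_r$ such that

$$
\det\big(\partial_w^{\,i-1}\partial_{w_l}F\big)_{1\le i,l\le r}\not\equiv0 .
$$

Fix $X\in K^n$ containing their base points and $r-1$ copies of the base point of $w$. For all $b$ outside a nowhere dense set, Lemma 4(b) with $j=1$ gives $M_k(f_b,n)\ge r/k\ge n/(4k)$. This implies the stated bound.

The union of the exceptional sets over all $n$ is meagre. ∎

### 4.3 Proof of Theorem 2

The upper bound is the theorem of Dym and Gortler [4]. For the lower bound, monotonicity lets us increase $k$ until $f$ is $(k+1)$-poolable but not $k$-poolable.

Apply Lemma 5 and Proposition 2 at arity $k+1$. They show that (B) holds, and that $F=\rho\circ g$ on a neighborhood $N$ of a point of $C$, with $\rho$ analytic and $\deg g\le k+1$. Since $f$ is not $k$-poolable, (A) fails at arity $k$. By (G3) and Lemma 1(a), $\operatorname{GR}(D^{k+1}F(z))$ is unbounded on $C\cap N$.

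On $N$, the chain rule gives

$$
D^{k+1}F(z)=\Lambda(z)+\mathcal R(z),\qquad\Lambda(z)=\sum_i\partial_i\rho(g(z))\,D^{k+1}g_i ,
$$

where $\mathcal R(z)$ is a sum of at most $c_0$ products and $c_0$ does not depend on $z$. The forms $D^{k+1}g_i$ are constant, so $\Lambda(C\cap N)$ spans a finite-dimensional space $\mathcal L$. Choose a basis $\Lambda(z_1),\dots,\Lambda(z_s)$ with $z_i\in C\cap N$. By (G2), some member $\Lambda_*$ of this basis has infinite geometric rank.

If points $z_i'\in C$ are close enough to the $z_i$, then they lie in $N$ and the $\Lambda(z_i')$ are still a basis of $\mathcal L$. Let $\gamma$ be given by Lemma 1(b) for this tolerance and all the $z_i$.

For large $n$, put $r=\lfloor\gamma n/(k+1)\rfloor$. By Lemma 1(c), choose $k+1$ lists of $r$ tangent vectors on which $\Lambda_*$ has geometric rank at least $r$. Extend their base points to configurations $X_1,\dots,X_s\in K^n$ whose means $z_i'$ meet the tolerance.

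By Lemma 4(a), the array of each $\Lambda(z_i')$ on these vectors has geometric rank at most $k2^{k-1}M_k(f,n)+c_0$. Since $\Lambda_*$ is a linear combination of the $\Lambda(z_i')$, (G2) gives

$$
r\le s\big(k2^{k-1}M_k(f,n)+c_0\big).
$$

This proves the bound for large $n$. Decreasing $c$ covers the remaining sizes. ∎

### 4.4 Proof of Theorem 3

Put $r=\lfloor n/3\rfloor-1$, which we may assume is positive, and let $L=n-r\ge2r+3$. For $t=0,\dots,L$, let $Y_t$ consist of $t$ points at $1$ and $L-t$ points at $0$. For $y\in(0,1)^r$,

$$
nf(Y_t,y)=(L-t)a(0)+t\,a(1)+\sum_{i=1}^ra(y_i),\qquad
a(x)=\frac{te^x+\sum_ly_le^{xy_l}}{t(e^x-1)+L+\sum_le^{xy_l}} .
$$

Regard this as a rational function of $t$. Let $\pi_0$ be the zero of the denominator of $a(1)$, and let $\pi_i$ be that of $a(y_i)$. For $i\ge1$, the function $1/\pi_i$ is analytic near $y=0$, with

$$
1/\pi_i=-y_i/n+O(|y|^2).
$$

Take $y=\varepsilon(1,2,\dots,r)$ with $\varepsilon$ small. Then $\pi_0,\dots,\pi_r$ are distinct and negative, and $(\pi_1,\dots,\pi_r)$ has invertible Jacobian in $y$. The residue $\lambda_i$ of $a(y_i)$ at $\pi_i$ is nonzero, because the numerator there tends to $-\infty$ as $\varepsilon\to0$.

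Let $v$ lie in the kernel of the differential of $y\mapsto(f(Y_t,y))_{t=0}^L$, and put $R(t)=n\,\partial_vf(Y_t,y)$. This rational function is $O(|t|)$ at infinity. Its only possible finite poles are $\pi_0,\dots,\pi_r$, each of order at most two. So $R(t)\prod_{i=0}^r(t-\pi_i)^2$ is a polynomial of degree at most $2r+3$. It has $L+1\ge2r+4$ zeros, and hence $R=0$.

For $i\ge1$, the coefficient of $(t-\pi_i)^{-2}$ in $R$ is $\lambda_i\,\partial_v\pi_i$. Thus every $\partial_v\pi_i$ vanishes, and $v=0$. The differential has rank $r$, and Lemma 2 with $j=1$ gives $r\le kM_k(f,n)$. ∎

## 5 Conclusion

For analytic targets, approximation with bounded embedding dimension is equivalent to exact representation by one network at all set sizes. Two conditions on the derivatives of the target decide when this happens, and they also produce the encoder. Targets that fail either condition are, after a generic small bias, as hard as the worst case up to a factor depending on $d$ and $k$.

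As in the study of universality, our lower bounds concern arbitrarily small error at each fixed $n$. They give no error bound that is uniform in $n$. The bias in Theorem 1(ii) cannot be dropped in general (Appendix C), although we do not know whether the unbiased target must need linear dimension for infinitely many $n$. It is also open whether $M^k$ in Theorem 1(i) can be replaced by $M$, and whether a similar classification holds for targets that are only continuous.

## Appendix A. Examples of analytic targets

Let $\Gamma\subset\mathbb C$ be a smooth Jordan curve surrounding $[0,1]$. Let $E$ be the space of continuous complex functions on $\Gamma^d$, regarded as a real Banach space, and put

$$
\psi(x)(\zeta)=\prod_{l=1}^d\frac1{2\pi i(\zeta_l-x_l)} .
$$

Let $\phi$ be real-analytic near $K^k$, and take $\Gamma$ close enough to $[0,1]$. With $z=\bar\psi(X)$, Cauchy's formula gives

$$
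\Phi(X)=\oint\phi(\zeta^1,\dots,\zeta^k)\,z(\zeta^1)\cdots z(\zeta^k)\,d\zeta^1\cdots d\zeta^k .
$$

The real part of the right side is a continuous polynomial in $z$. Composing it with an analytic decoder gives an analytic target.

For self-attention, take $d=1$, $\Gamma=\{|\zeta|=2\}$ and $Z_z(\xi)=\oint e^{\xi\zeta}z(\zeta)\,d\zeta$. For $z\in C$ this equals $\int e^{\xi x}d\mu(x)$, where $\mu$ is a probability measure on $[0,1]$. Hence $\operatorname{Re}(e^{-\xi/2}Z_z(\xi))\ge e^{-1}\cos1$ on $\Gamma$. The function

$$
F(z)=\operatorname{Re}\oint\frac{Z_z'(\xi)}{Z_z(\xi)}\,z(\xi)\,d\xi
$$

is therefore analytic near $C$, and $F\circ\bar\psi$ is the function in Theorem 3.

## Appendix B. Proof of Lemma 1

(a) Let $z$ lie in the given subset. For any finite list of points $x_i$, the subset contains $z+\sum_is_i(\psi(x_i)-z)$ for all small $s_i\ge0$. Thus every Taylor coefficient at $z$ vanishes on the span of the vectors $\psi(x)-z$, which is dense. The function vanishes near $z$, and hence on the connected set $O$.

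(b) Approximate $z$ by a finite convex combination of values of $\psi$, and round its weights to fill the unprescribed positions. The rounding error tends to zero as $n\to\infty$. The prescribed points change the mean by at most $\gamma\operatorname{diam}C$.

(c) Start with any array of the form $T$ that has geometric rank at least $r$. By (G1), it suffices to replace the list in one argument by $r$ tangent vectors while keeping the rank at least $r$. We can then treat the arguments in turn.

Keep the lists in arguments $1,\dots,k$, and let $a=(a_1,\dots,a_k)$ range over their complex coefficient vectors. Put

$$
Z=\{a:T(w,a)=0\text{ for all tangent vectors }w\}.
$$

Since $E_0$ is dense, $Z$ lies in the zero set of the original array. So $Z$ has codimension at least $r$.

Suppose that $l<r$ tangent vectors have been chosen, and that their common zero set has codimension at least $l$. None of its finitely many components of codimension exactly $l$ lies in $Z$. Choose a point $a\notin Z$ on each of them.

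For each chosen $a$, the function $(x,v)\mapsto T(D\psi(x)v,a)$ is analytic and not identically zero on $(0,1)^d\times\mathbb R^d$. Some $(x,v)$ makes all these functions nonzero. Adding this tangent vector gives codimension at least $l+1$. After $r$ steps we have the required list. ∎

## Appendix C. The bias cannot be dropped

Let $d=2$ and $\psi(x)=(x^\alpha/2^{|\alpha|})_{\alpha\ne0}\in\ell^1$, so the coordinates of $E$ are rescaled moments. Let $m_i$ and $m_i'$ be the $i$-th moments of the first and second coordinates, with $m_0=1$. The Hankel determinant $H_p=\det(m_{i+l})_{0\le i,l\le p}$ vanishes on clouds of at most $p$ points.

For any sequence $n_1<n_2<\cdots$, put

$$
F=\sum_{j\ge1}\varepsilon_j\,m_j'\,H_{n_j},
$$

with $\varepsilon_j>0$ so small that the series converges uniformly on bounded subsets of the complexification of $E$. On clouds of $n_{j+1}$ points only the first $j$ terms survive. Hence

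$$
M_k(f,n_{j+1})\le2n_j+j,
$$

which is $o(n_{j+1})$ if the sequence grows quickly enough.

On the other hand, let $u=\int_K\psi(x)\,dx$. The function

$$
t\mapsto\frac{\partial F}{\partial m_j'}(tu)=\varepsilon_jH_{n_j}(tu)
$$

vanishes to order exactly $n_j$ at $t=0$, because the matrix $(1/(i+l+1))_{1\le i,l\le n_j}$ is positive definite. The functionals $\partial_u^{n_j}DF(0)$ are therefore linearly independent, so $q(u)=\infty$. By Lemma 5, $M_k(f,n)\to\infty$ for every $k$. Thus $f$ falls under Theorem 1(ii), but $f$ itself satisfies no linear lower bound valid for all $n$.
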